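\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,changepage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem{lemmax}[thmx]{Lemma}
\newcommand{\rem}[2]{\begin{adjustwidth}{0.2in}{0.1in}\noindent\textbf{Remark #1.} #2\end{adjustwidth}\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}

\title{Optimal Bounds on the VC-dimension with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csik\'os, Kupavskii and Mustafa proved that unions of $k$ half-spaces in $\RR^d$, $d\ge4$, have VC-dimension $\Theta(dk\log k)$. We ask how much of the factor $\log k$ is left when the points lie in the unit ball and must be classified with margin $\gamma$. We show that the answer is
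\[
\Theta\Big(dk\,\log\Big(1+\min\Big\{k,\ \frac{\log k}{\gamma^2d}\Big\}\Big)\Big)
\]
whenever $\gamma\le c$ and $2\le k\le\gamma^{-cd}$, for an absolute constant $c>0$. This improves both the known upper bound and the known lower bound. Our construction uses point-line incidences over class field towers. It also shows that $\eps$-coresets for Euclidean $k$-median and $k$-means need $\Omega(\eps^{-2}k\log k)$ points, which for fixed small $\eps$ is the optimal dependence on $k$.
\end{abstract}

\section{Introduction}

A set system $(X,\R)$ \emph{shatters} a set $P\subseteq X$ if every subset of $P$ has the form $P\cap R$ with $R\in\R$. Its \emph{VC-dimension} is the largest size of a shattered set, and its \emph{$k$-fold union} consists of the unions of at most $k$ members of $\R$. Throughout, $B^d$ is the closed Euclidean unit ball of $\RR^d$, logarithms are binary, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

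\paragraph*{Learning theory.}
A union of $k$ half-spaces in $\RR^d$ has about $dk$ parameters. The VC-dimension of this class, which governs the number of examples needed to learn it, is larger by a logarithmic factor.

\begin{thmx}[upper bound: Blumer \emph{et al.}~\cite{BEHW}; lower bound: Csik\'os \emph{et al.}~\cite{CKM}]\label{thm:ckm}
For $d\ge4$ and $k\ge2$, the $k$-fold union of half-spaces in $\RR^d$ has VC-dimension $\Theta(dk\log k)$.
\end{thmx}

The construction in~\cite{CKM} stretches every coordinate axis exponentially. It therefore says little about data that keep some distance from the separating hyperplanes. Call a set $P\subseteq B^d$ \emph{$(k,\gamma)$-shattered} if for every $S\subseteq P$ there are $w_1,\dots,w_k\in B^d$ and $b_1,\dots,b_k\in\RR$ with
\begin{equation}\label{eq:def}
\max_{i\le k}\big(\ip{w_i}{p}-b_i\big)\ \begin{cases}\ge\gamma&\text{for }p\in S,\\ \le-\gamma&\text{for }p\in P\setminus S.\end{cases}
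\end{equation}
Let $V(d,k,\gamma)$ be the largest size of such a set. It is non-decreasing in $d$ and $k$, and non-increasing in $\gamma$. By complementation, intersections of $k$ half-spaces give the same quantity. This is the VC-dimension of the $\gamma$-fat polytopes of Gottlieb, Kaufman, Kontorovich and Nivasch.

\begin{thmx}[Gottlieb \emph{et al.}~\cite{GKKN}]\label{thm:gkkn}
For $k\ge2$ and $0<\gamma\le1$,
\[
V(d,k,\gamma)=O\big(\min\{d,\gamma^{-2}\}\cdot k\log k\big).
\]
\end{thmx}

Attias and Kontorovich~\cite{AK} studied the closely related fat-shattering dimension of maxima of $k$ bounded affine functions. When $d$ is unrestricted, their bounds are $\Omega(k/\gamma^2)$ and $O(k\log k/\gamma^2)$. So the gap that Theorem~\ref{thm:ckm} closed reappears as soon as a margin is required.

\paragraph*{Computational geometry.}
Let $z\in\{1,2\}$. For a finite set $Q\subset\RR^d$ with positive weights $\omega$ and a finite non-empty set $C\subset\RR^d$ of centers, put
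\[
\cost_Q(C)=\sum_{q\in Q}\omega(q)\,\min_{y\in C}\|q-y\|^z .
\]
This is the $k$-median cost for $z=1$ and the $k$-means cost for $z=2$. Given a set $P$ with unit weights, $Q$ is an \emph{$\eps$-coreset} of $P$ if $|\cost_Q(C)-\cost_P(C)|\le\eps\cost_P(C)$ whenever $|C|\le k$.

One motivation for Theorem~\ref{thm:ckm} was that it adds a factor $\log k$ to the analysis of sampling constructions of coresets, such as the one in~\cite{FL}. It does not tell us whether the coresets themselves need this factor. For fixed $\eps$, there are coresets with a constant times $k\log k$ points in every dimension~\cite{CSS}. The lower bounds that we know of are $\Omega(k/\eps^2)$, by Cohen-Addad \emph{et al.}~\cite{CLSS}, and roughly $k/\eps^{z+2}$ for $\eps$ not too small, by Huang, Li and Wu~\cite{HLW}. For fixed $\eps$, neither is superlinear in $k$.

\section{Our Results}

How small must the margin be before the logarithm of Theorem~\ref{thm:ckm} appears, and how does this depend on the dimension? The joint dependence on $d$ and $\gamma$ does not seem to have been examined. Theorem~\ref{thm:gkkn} suggests that a margin simply replaces $d$ by $\min\{d,\gamma^{-2}\}$, as it does for a single half-space. This turns out to be false.

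\medskip\noindent\textbf{1.} We determine $V(d,k,\gamma)$ up to a constant factor.

\begin{theorem}[Section~\ref{sec:main}]\label{thm:main}
There is an absolute constant $c>0$ such that for all $d\ge4$, $0<\gamma\le c$ and $2\le k\le\gamma^{-cd}$,
\[
V(d,k,\gamma)=\Theta\Big(dk\,\log\Big(1+\min\Big\{k,\ \frac{\log k}{\gamma^2d}\Big\}\Big)\Big).
\]
\end{theorem}

\rem{1}{For $d\ge\gamma^{-2}\log k$ the value is $\Theta(k\log k/\gamma^2)$. Thus the whole logarithm survives a \emph{constant} margin, already in dimension $O(\log k)$. In this range our construction uses one fixed threshold $b_i=-\gamma$, so it also closes the gap in~\cite{AK} for the fat-shattering dimension.}

\rem{2}{For $\gamma=1/\sqrt d$ and $k\ge4$ the value is $\Theta(dk\log\log k)$, whereas Theorem~\ref{thm:gkkn} gives $O(dk\log k)$. For large $k$, the value $\Theta(dk\log k)$ of Theorem~\ref{thm:ckm} is reached exactly when $\gamma\le k^{-\Omega(1)}/\sqrt d$.}

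\rem{3}{Some restriction of the form $k\le\gamma^{-O(d)}$ is necessary. The points of a $(k,\gamma)$-shattered set are at least $2\gamma$ apart, so $V(d,k,\gamma)\le(1+1/\gamma)^d$ for every $k$.}

\noindent\textbf{2.} We show that no construction of Euclidean coresets can avoid the factor $\log k$.

\begin{theorem}[Section~\ref{sec:coresets}]\label{thm:coresets}
There are absolute constants $k_0$ and $\eps_0>0$ with the following property. For all $k\ge k_0$ and $0<\eps\le\eps_0$ there is a point set in dimension $O(\eps^{-2}\log k)$ for which every $\eps$-coreset, for $k$-median or for $k$-means, has $\Omega(\eps^{-2}k\log k)$ points.
\end{theorem}

\rem{1}{The coreset need not be a subset of the input. For fixed $\eps$ the bound matches the upper bound of~\cite{CSS}.}

\noindent\textbf{Methods and credits.}
The lower bounds have two steps. First we show that \emph{every} point-line system of polynomial density contains $\Omega(K\log k)$ points shattered by $K$ lines, for some $K$, where $k$ bounds the size of the system. Then we use a dense system in which incidences and non-incidences are separated by a large margin.

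The first step begins with the regularization argument of Erd\H{o}s and Simonovits~\cite{ES}. For lines in the real plane, its conclusion is a close relative of the optimal lower bound on $\eps$-nets due to Hoshen and Samotij~\cite{HS}.

In the second step we take Elekes's grid~\cite{E} over a number field, as in~\cite{Cu}, and choose the field from a class field tower. Such towers are a classical source of good codes~\cite{L}, and they were used in 2026 against the unit distance conjecture. We also recall a 2026 preprint of Goh and Hatami, which we have not been able to consult, where they yield a point-line incidence problem of constant randomized communication complexity. That is the same phenomenon as the gap in~\eqref{eq:gap} below, and we claim no novelty for it.

The upper bound is an information-theoretic form of the Gaussian shift argument behind the dual Sudakov inequality (see~\cite[Section~3.3]{LT}).

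\bigskip\noindent\textbf{Organization.} We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}, starting with the upper bound. Section~\ref{sec:coresets} derives Theorem~\ref{thm:coresets} from the same construction.

\section{Proof of Theorem~\ref{thm:main}.}\label{sec:main}

Put
\[
u=\frac{\log k}{\gamma^2d},\qquad U=\min\{k,u\}.
\]
We have to show that $V(d,k,\gamma)=\Theta(dk\log(1+U))$.

\paragraph*{The upper bound.}
Theorem~\ref{thm:ckm} gives $V(d,k,\gamma)=O(dk\log k)$, so the following lemma suffices.

\begin{lemma}\label{lem:upper}
For $d\ge1$, $k\ge2$ and $0<\gamma\le1$, we have $V(d,k,\gamma)=O(dk\log(1+u))$.
\end{lemma}

\begin{proof}
Let $P\subseteq B^d$ be $(k,\gamma)$-shattered, with $|P|=n$. Define
\[
N=\Big\{v\in\RR^d:\ |\ip vp|\le\frac\gamma4\text{ for all but at most }\frac n{20k}\text{ points }p\in P\Big\}.
\]
Let $g$ be a centered Gaussian vector with covariance $\tau^2I_d$, where $\tau^2=\gamma^2/(32\ln(80k))$. For each $p\in P$,
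\[
\Pr\big[|\ip gp|>\gamma/4\big]\le2e^{-\gamma^2/(32\tau^2)}=\frac1{40k}.
\]
By Markov's inequality, $g\in N$ with probability at least $1/2$.

Let $W\subseteq B^d$ be a finite non-empty set for which the translates $w+N$, $w\in W$, are pairwise disjoint. Let $X$ be uniform on $W$ and independent of $g$. Then $X$ can be recovered from $X+g$ with probability at least $1/2$. Fano's inequality and the capacity bound for the Gaussian channel~\cite{CT} bound the mutual information from both sides:
\[
\frac12\log|W|-1\ \le\ I(X;X+g)\ \le\ \frac d2\log\Big(1+\frac1{d\tau^2}\Big).
\]
Since $1/(d\tau^2)=O(u)$, we get $\log|W|=O(1+d\log(1+u))$.

Fix such a set $W$ of maximum size. For every $w\in B^d$ there is $w'\in W$ such that $w+N$ meets $w'+N$. Then $|\ip{w-w'}p|\le\gamma/2$ for all but at most $n/(10k)$ points $p\in P$.

Now let $S\subseteq P$, and take $w_i,b_i$ as in~\eqref{eq:def}. Truncating each $b_i$ to $[-2,2]$ preserves~\eqref{eq:def}. Replace $w_i$ by $w_i'\in W$ as above, and $b_i$ by a nearest multiple $b_i'$ of $\gamma/2$. There are at most $10/\gamma$ possible values of $b_i'$. Outside a set of at most $n/10$ points of $P$, all $k$ affine functions change by at most $3\gamma/4$. Hence $S$ differs in at most $n/10$ points from the subset of $P$ covered by the half-spaces $\ip{w_i'}x\ge b_i'$. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements, so
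\[
2^n\le\big(10|W|/\gamma\big)^k\,2^{n/2},\qquad\text{that is,}\qquad n\le2k\big(\log|W|+\log(10/\gamma)\big).
\]
Finally, $d\log(1+u)\ge\log(1+du)\ge\log(1+\gamma^{-2})$, and this absorbs the terms $O(1)$ and $\log(10/\gamma)$.
\end{proof}

\paragraph*{Shattering by lines.}
A \emph{point-line system} is a bipartite incidence graph between points and lines in which two lines have at most one common point. Its \emph{size} is the total number of points and lines.

\begin{lemma}\label{lem:lines}
Let $k$ be sufficiently large, and consider a point-line system of size at most $k$ with at least $k^{6/5}$ incidences. Then for some integer $1\le K\le k$, the unions of at most $K$ of its lines shatter a set of $\Omega(K\log k)$ of its points.
\end{lemma}

\begin{proof}
Pass to a non-empty induced subsystem, of size $v$ and with $J$ incidences, that maximizes $J/v^{1.1}$. This ratio is at least $k^{0.1}$, and so $r:=J/v\ge k^{0.1}$. The incidence graph has no $4$-cycle, so $J\le v^{3/2}$ and $v/r\ge r$.

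Fix an integer $\Lambda$ with $3^{1.1}\Lambda^{-0.1}\le1/4$. Call a point or a line \emph{heavy} if it has more than $\Lambda r$ incidences. There are at most $v/\Lambda$ heavy points. Split the lines into $\Lambda$ groups of at most $2v/\Lambda$ lines each. By maximality, the heavy points have at most $(3/\Lambda)^{1.1}J$ incidences with each group, and hence at most $J/4$ in total. The same holds for the heavy lines.

Delete all heavy points and lines. Let $L$ be the set of remaining lines that contain at least $r/4$ remaining points. These lines carry at least $J/2-vr/4=J/4$ incidences, so $|L|\ge v/(4\Lambda)$. Put
\[
K=\Big\lfloor\frac{|L|}{2\Lambda r}\Big\rfloor,\qquad t=\lceil\log k\rceil .
\]
As $v/r$ is large, we have $K\ge v/(16\Lambda^2r)\ge1$.

Keep each remaining point independently with probability $64t/r$, and call the resulting set $Z$. A line of $L$ keeps at least $16t$ points in expectation. By Chernoff's bound it keeps fewer than $t$ with probability at most $e^{-2t}\le k^{-2}$. Together with Markov's inequality, this lets us fix $Z$ so that
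\begin{equation}\label{eq:Z}
|\ell\cap Z|\ge t\quad\text{for all }\ell\in L,\qquad\quad|Z|\le128tv/r\le2^{11}\Lambda^2Kt .
\end{equation}

We now count the traces on $Z$ of unions of $K$ lines. Choose $\ell_1,\dots,\ell_K\in L$ independently and uniformly, and let $Y=Z\cap(\ell_1\cup\dots\cup\ell_K)$. Call a line $\ell\in L$ \emph{spurious} if it was not chosen and yet $\ell\cap Z\subseteq Y$. Fix $\ell\in L$ and $t$ points of $\ell\cap Z$. Any other line contains at most one of them. So if $\ell$ is spurious, these points lie on chosen lines with $t$ distinct indices. Each point is on at most $\Lambda r$ lines, and therefore
\[
\Pr[\ell\text{ is spurious}]\le K^t\Big(\frac{\Lambda r}{|L|}\Big)^t\le2^{-t}\le\frac1k .
\]
Hence at least half of the $|L|^K$ sequences have at most one spurious line. The trace $Y$ of such a sequence contains $\ell\cap Z$ for at most $K+1$ lines $\ell\in L$, so it arises from at most $(K+1)^K$ sequences. The number of distinct traces is thus at least
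\[
\frac12\Big(\frac{|L|}{K+1}\Big)^K\ge\frac12(\Lambda r)^K\ge k^{K/10}\ge2^{Kt/20}.
\]

Let $n\ge1$ be the VC-dimension of the family of traces. By the Sauer--Shelah lemma the family has at most $(e|Z|/n)^n$ members. Writing $n=xKt$ and using~\eqref{eq:Z}, we obtain $x\log(2^{11}e\Lambda^2/x)\ge1/20$. The left-hand side tends to $0$ with $x$, so $x=\Omega(1)$.
\end{proof}

\paragraph*{Lines with a margin.}
A number field of degree $m$ is \emph{totally real} if its $m$ embeddings $\sigma_1,\dots,\sigma_m$ into $\mathbb C$ are all real. The map $(\sigma_1,\dots,\sigma_m)$ then sends its ring of integers $\OO$ to a lattice in $\RR^m$, whose covolume is the square root of the discriminant.

\begin{thmx}[Golod and Shafarevich~\cite{GS}; see~\cite{R}]\label{thm:gs}
There is an absolute constant $D\ge1$ such that for every $m\in\{1,2,4,8,\dots\}$ some totally real field of degree $m$ has discriminant at most $D^{2m}$.
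\end{thmx}

\noindent The usual statement is that some real quadratic field has an infinite $2$-class field tower, unramified at all places including the infinite ones. The tower has subfields of every degree $2^j$, $j\ge1$, containing the quadratic field. All of them are totally real and have the same root discriminant. For $m=1$ take $\mathbb Q$.

Fix such a field. For non-zero $\alpha\in\OO$, the product $\prod_j\sigma_j(\alpha)$ is a non-zero integer. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:norm}
\frac1m\sum_{j=1}^m\sigma_j(\alpha)^2\ge1,\qquad\text{and in particular}\qquad\max_j|\sigma_j(\alpha)|\ge1 .
\end{equation}
For $H\ge1$, let $\OO(H)=\{\alpha\in\OO:|\sigma_j(\alpha)|\le H\text{ for all }j\}$. Then
\begin{equation}\label{eq:count}
(H/D)^m\le|\OO(H)|\le(3H)^m .
\end{equation}
Indeed, by averaging, some translate of $[0,H]^m$ contains at least $(H/D)^m$ lattice points, and subtracting one of them moves them all into $\OO(H)$. For the upper bound, the open cubes of side $1$ centered at the points of $\OO(H)$ are disjoint by~\eqref{eq:norm}, and they lie in a cube of side $2H+1$.

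\begin{lemma}\label{lem:construction}
There is an absolute constant $A\ge6$ with the following property. Let $m\ge1$ be a power of two with $m\le(\log k)/A$, and let $s\ge1$ be an integer. Then there is a set $P\subseteq B^{6ms}$ of $\Omega(sk\log k)$ points such that for every $S\subseteq P$ there are $w_1,\dots,w_k\in B^{6ms}$ with
\[
\max_{i\le k}\ip{w_i}p=0\quad\text{for }p\in S,\qquad\quad-\frac1{\sqrt s}\le\max_{i\le k}\ip{w_i}p\le-\frac{2k^{-9/m}}{\sqrt s}\quad\text{for }p\in P\setminus S .
\]
In particular, $P$ is $(k,\gamma)$-shattered, with all $b_i=-\gamma$, for every $0<\gamma\le k^{-9/m}/\sqrt s$.
\end{lemma}

\begin{proof}
Choose $A$ so that $2^{2A/15}\ge81D^3$ and Lemma~\ref{lem:lines} applies to all $k\ge2^A$. Put $T=k^{1/m}\ge2^A$ and $H=T^{1/3}/3\ge D$. We work in the field of degree $m$ given by Theorem~\ref{thm:gs}.

Consider the points $(x,y)\in\OO(H)\times\OO(2H^2)$ and the lines $y=ax+b$ with $a\in\OO(H)$ and $b\in\OO(H^2)$. By~\eqref{eq:count}, this system has size at most
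\[
(18H^3)^m+(9H^3)^m\le(27H^3)^m=k .
\]
Each line contains one of the points for every $x\in\OO(H)$. So the number of incidences is
\[
|\OO(H)|^2\,|\OO(H^2)|\ge\Big(\frac{H^4}{D^3}\Big)^m=\Big(\frac{T^{4/3}}{81D^3}\Big)^m\ge k^{6/5}.
\]
Lemma~\ref{lem:lines} gives $K\le k$ and a set of $\Omega(K\log k)$ points shattered by unions of at most $K$ lines.

Next we pass from $K$ to $k$. Take an integer $M$ with $4H^2<M\le5H^2$. Translate the whole system by $(0,M\zeta)$ for $\lfloor k/K\rfloor$ distinct elements $\zeta\in\OO(DT)$; there are enough of these by~\eqref{eq:count}. If two translates had a common point, or if a point of one lay on a line of the other, then $M(\zeta-\zeta')$ would belong to $\OO(4H^2)$. This contradicts~\eqref{eq:norm}. We thus obtain a set $P_0$ of $\Omega(k\log k)$ points shattered by unions of at most $k$ lines. All coordinates $x,y$ and all coefficients $a,b$ now lie in $\OO(T^2)$, because $2H^2+5H^2DT\le7DH^2T\le T^2$.

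Identify $\RR^6$ with the symmetric $3\times3$ matrices under the Frobenius inner product, so that $\ip{\xi\xi^{\top}}{\eta\eta^{\top}}=\ip\xi\eta^2$. Map a point $q=(x,y)$ and a line $\ell\colon y=ax+b$ to the following vectors of $\RR^{6m}$:
\begin{align*}
\varphi(q)&=\frac1{3T^4\sqrt m}\big(\xi_j\xi_j^{\top}\big)_{j\le m},&\xi_j&=\big(\sigma_j(x),\,\sigma_j(y),\,1\big)^{\top},\\
\psi(\ell)&=\frac{-1}{3T^4\sqrt m}\big(\eta_j\eta_j^{\top}\big)_{j\le m},&\eta_j&=\big(\sigma_j(a),\,-1,\,\sigma_j(b)\big)^{\top}.
\end{align*}
Both lie in $B^{6m}$, since $\|\xi_j\|^2,\|\eta_j\|^2\le3T^4$. By~\eqref{eq:norm} and $T\ge18$,
\begin{equation}\label{eq:gap}
\ip{\psi(\ell)}{\varphi(q)}=-\frac1{9T^8m}\sum_{j=1}^m\sigma_j(ax+b-y)^2\ \begin{cases}=0&\text{if }q\in\ell,\\ \le-2T^{-9}&\text{if }q\notin\ell.\end{cases}
\end{equation}
We also allow an \emph{empty line}, for which $\eta_j=(0,0,1)^{\top}$ for all $j$. It satisfies the second case of~\eqref{eq:gap} for every $q$. With it, every subset of $P_0$ is cut out by a list of exactly $k$ lines.

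Finally, split $\RR^{6ms}$ into $s$ orthogonal blocks, and let $P$ consist of one copy of $\varphi(P_0)$ in each block. Given $S\subseteq P$, choose for each block $h$ a list $\ell_{h,1},\dots,\ell_{h,k}$ that cuts out the part of $S$ in that block. Put
\[
w_i=\frac1{\sqrt s}\big(\psi(\ell_{1,i}),\dots,\psi(\ell_{s,i})\big)\in B^{6ms}.
\]
If $p$ is the copy of $\varphi(q)$ in block $h$, then $\ip{w_i}p=\ip{\psi(\ell_{h,i})}{\varphi(q)}/\sqrt s\ge-1/\sqrt s$. The lemma now follows from~\eqref{eq:gap}.
\end{proof}

\paragraph*{Dimension four.}
For bounded $d$ we return to the rectangles used in~\cite{CKM}, and lift them in a way that costs only a polynomial factor in the margin. Their binary description is as follows.

\begin{lemmax}[Kupavskii, Mustafa and Pach~\cite{KMP}; in this form, {\cite[Lemma~3.1 and its proof]{KK}}]\label{lem:kmp}
For every $h\ge1$ there is a family $\mathcal B$ of $h2^{h-1}$ pairs of binary words, each word of length at most $h$, with the following property. For every $\mathcal S\subseteq\mathcal B$ there is a set $G$ of $2^h$ pairs of words of length $h$ such that a pair $(\alpha,\beta)\in\mathcal B$ belongs to $\mathcal S$ if and only if, for some $(x,y)\in G$, the word $\alpha$ is a prefix of $x$ and $\beta$ is a prefix of $y$.
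\end{lemmax}

\begin{lemma}\label{lem:four}
For $k\ge32$, we have $V(4,k,k^{-7})=\Omega(k\log k)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kmp} with $h=\lfloor\log k\rfloor$. For a word $x$, put $\hat x=\sum_ix_i8^{-i}\in[0,1/7]$. For $x$ of length $h$, the number $8^{|\alpha|}|\hat x-\hat\alpha|$ is at most $1/7$ if $\alpha$ is a prefix of $x$, and at least $6/7$ otherwise. Therefore
\[
E=\tfrac13-64^{|\alpha|}(\hat x-\hat\alpha)^2-64^{|\beta|}(\hat y-\hat\beta)^2
\]
is at least $1/4$ if both prefix conditions hold, and at most $-1/4$ otherwise. Put $\rho=64^{|\alpha|}+64^{|\beta|}\le2k^6$ and $\theta=64^{|\alpha|}/\rho$. Then $E/\rho=\ip wp-\hat y^2$, where
\[
p=\Big(\theta,\ \theta\hat\alpha,\ (1-\theta)\hat\beta,\ \frac1{3\rho}-\theta\hat\alpha^2-(1-\theta)\hat\beta^2\Big),\qquad w=\big(\hat y^2-\hat x^2,\ 2\hat x,\ 2\hat y,\ 1\big).
\]
The point $p$ depends only on $(\alpha,\beta)$, the vector $w$ depends only on $(x,y)$, and both have norm at most $2$. So the points $p/2$ are shattered, using the vectors $w/2$ and the thresholds $\hat y^2/4$, with margin at least $1/(32k^6)\ge k^{-7}$.
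\end{proof}

\paragraph*{The lower bound.}
Put $u_0=2^{72A}$ and $c=u_0^{-1/2}$. Let $d\ge4$, $\gamma\le c$ and $2\le k\le\gamma^{-cd}$. There are four cases.

\medskip\noindent\emph{Case 1: $k\le u_0$.}
Here $dk\log(1+U)=O(\min\{d,\gamma^{-2}\})$. Let $n=\min\{d,\lfloor\gamma^{-2}\rfloor\}$. The first $n$ standard basis vectors are $(1,\gamma)$-shattered, using the vectors with entries $\pm1/\sqrt n$ in these coordinates and the threshold $0$.

\medskip\noindent\emph{Case 2: $u\le u_0<k$.}
Let $m$ be the largest power of two with $m\le(\log k)/A$, and let $s=\lfloor1/(u_0\gamma^2)\rfloor\ge1$. Then
\[
6ms\le\frac{\log k}{u_0\gamma^2}=\frac{du}{u_0}\le d,\qquad\quad\frac{k^{-9/m}}{\sqrt s}\ge2^{-18A}\sqrt{u_0}\,\gamma\ge\gamma .
\]
Lemma~\ref{lem:construction} gives $V(d,k,\gamma)=\Omega(k\log k/\gamma^2)=\Omega(dku)$, which is enough.

\medskip\noindent\emph{Case 3: $U>u_0$ and $d\ge432$.}
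Let $m$ be the power of two with
\[
\frac{36\log k}{\log U}\le m<\frac{72\log k}{\log U},
\]
and let $s=\lfloor d/(6m)\rfloor$. Then $1\le m\le(\log k)/A$ and $k^{-9/m}\ge U^{-1/4}$.

To see that $s\ge1$, we check that $d\log U\ge432\log k$. This is clear if $U=k$. It is also clear if $\log k\le d$, since $\log U>72A\ge432$. Otherwise $U=u>\gamma^{-2}$, and $d\log U>2d\log(1/\gamma)\ge(2/c)\log k$.

Moreover,
\[
s\le\frac{d\log U}{216\log k}=\frac{\log U}{216\,\gamma^2u}\le\frac1{\gamma^2\sqrt U},
\]
so $k^{-9/m}/\sqrt s\ge\gamma$. As $s\ge d/(12m)$, Lemma~\ref{lem:construction} gives $V(d,k,\gamma)=\Omega(sk\log k)=\Omega(dk\log U)$.

\medskip\noindent\emph{Case 4: $U>u_0$ and $d<432$.}
Now $k\le\gamma^{-432c}\le\gamma^{-1/7}$, so $\gamma\le k^{-7}$. Lemma~\ref{lem:four} gives $V(d,k,\gamma)=\Omega(k\log k)=\Omega(dk\log U)$.

\medskip\noindent This completes the proof of Theorem~\ref{thm:main}. \qed

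\section{Proof of Theorem~\ref{thm:coresets}.}\label{sec:coresets}

The idea is that a coreset for $2k'$ centers nearly preserves the $\ell_1$-distances between the cost functions of $k'$ centers. Lemma~\ref{lem:construction} supplies exponentially many such functions at comparable mutual distances, and these do not fit into a normed space of small dimension.

Put $\delta=2^{-18A}$, $\eps_0=\delta/128$ and $k_0=2^{A+2}$. Let $k'=\lfloor k/2\rfloor$, let $m$ be the largest power of two with $m\le(\log k')/A$, and let
\[
s=\big\lfloor(\eps_0/\eps)^2\big\rfloor\ge1,\qquad\gamma=\delta/\sqrt s\ge128\eps .
\]
Note that $(k')^{-9/m}\ge\delta$. Apply Lemma~\ref{lem:construction} with $k'$, $m$ and $s$. It gives a set $P$ of $n=\Omega(\eps^{-2}k\log k)$ points. Lift the points $p$ and the vectors $w$ of the lemma to dimension $6ms+2=O(\eps^{-2}\log k)$ by
\[
\bar p=\frac1{\sqrt2}\Big(p,\ \sqrt{1-\|p\|^2},\ 0\Big),\qquad\bar w=\frac1{\sqrt2}\Big(w,\ 0,\ \sqrt{1-\|w\|^2}\Big).
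\]
Then $\|\bar p-\bar w\|^2=1-\ip wp$. We claim that $\bar P=\{\bar p:p\in P\}$ is the required set.

For $S\subseteq P$, let $C_S=\{\bar w_1,\dots,\bar w_{k'}\}$ consist of the lifts of the vectors given by the lemma, and define $f_S(x)=\min_{y\in C_S}\|x-y\|^z$. For both $z=1$ and $z=2$,
\begin{equation}\label{eq:f}
f_S(\bar p)=1\quad\text{for }p\in S,\qquad\quad1+\frac\gamma2\le f_S(\bar p)\le1+\frac\gamma\delta\le2\quad\text{for }p\in P\setminus S .
\end{equation}

Let $Q$, with weights $\omega$, be an $\eps$-coreset of $\bar P$. Write $\|f\|_Q=\sum_{q\in Q}\omega(q)|f(q)|$, which is a norm on $\RR^Q$, and define $\|f\|_{\bar P}$ in the same way with unit weights. The identity $|a-b|=a+b-2\min\{a,b\}$ gives
\[
\|f_S-f_{S'}\|_Q=\cost_Q(C_S)+\cost_Q(C_{S'})-2\cost_Q(C_S\cup C_{S'}),
\]
and likewise for $\bar P$. Each of the three sets of centers has at most $k$ elements, and by~\eqref{eq:f} it has cost at most $2n$ on $\bar P$. Hence
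\begin{equation}\label{eq:iso}
\Big|\,\|f_S-f_{S'}\|_Q-\|f_S-f_{S'}\|_{\bar P}\Big|\le8\eps n\le\frac{\gamma n}{16}.
\end{equation}

A Hamming ball of radius $n/4$ has at most $2^{5n/6}$ elements. So we can greedily choose a family $\mathcal F$ of at least $2^{n/6}$ subsets of $P$, any two of which differ in at least $n/4$ points. For distinct $S,S'\in\mathcal F$, the bounds~\eqref{eq:f} give $\gamma n/8\le\|f_S-f_{S'}\|_{\bar P}\le\gamma n/\delta$. By~\eqref{eq:iso},
\[
\frac{\gamma n}{16}\le\|f_S-f_{S'}\|_Q\le\frac{2\gamma n}\delta .
\]
Thus, in $\RR^Q$, the open balls of radius $\gamma n/32$ around the vectors $f_S$, $S\in\mathcal F$, are disjoint and lie in one ball of radius $2\gamma n/\delta+\gamma n/32$. Comparing volumes,
\[
2^{n/6}\le|\mathcal F|\le(1+64/\delta)^{|Q|}.
\]
Since $\delta$ is an absolute constant, $|Q|=\Omega(n)=\Omega(\eps^{-2}k\log k)$. \qed

\begin{thebibliography}{99}\small

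\bibitem{AK} I.~Attias and A.~Kontorovich. Fat-shattering dimension of $k$-fold aggregations. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2110.04763.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36(4):929--965, 1989.

\bibitem{CLSS} V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic and C.~Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In \emph{Proc. STOC}, 2022.

\bibitem{CSS} V.~Cohen-Addad, D.~Saulpic and C.~Schwiegelshohn. A new coreset framework for clustering. In \emph{Proc. STOC}, 2021.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition, Chapters 2 and 9. Wiley, 2006.

\bibitem{CKM} M.~Csik\'os, A.~Kupavskii and N.~H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018. Journal version: Tight lower bounds on the VC-dimension of geometric set systems, \emph{J. Mach. Learn. Res.} 20(81):1--8, 2019.

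\bibitem{Cu} G.~Currier. Sharp Szemer\'edi--Trotter constructions from arbitrary number fields. Preprint, 2023.

\bibitem{E} G.~Elekes. Sums versus products in number theory, algebra and Erd\H{o}s geometry. In \emph{Paul Erd\H{o}s and his Mathematics II}, Bolyai Soc. Math. Stud. 11, 2002.

\bibitem{ES} P.~Erd\H{o}s and M.~Simonovits. Some extremal problems in graph theory. In \emph{Combinatorial Theory and its Applications I}. North-Holland, 1970.

\bibitem{FL} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{Proc. STOC}, 2011.

\bibitem{GS} E.~S. Golod and I.~R. Shafarevich. On the class field tower. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 28:261--272, 1964.

\bibitem{GKKN} L.-A. Gottlieb, E.~Kaufman, A.~Kontorovich and G.~Nivasch. Learning convex polyhedra with margin. \emph{IEEE Trans. Inform. Theory} 68, 2022. arXiv:1805.09719.

\bibitem{HS} I.~Hoshen and W.~Samotij. Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457, 2026.

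\bibitem{HLW} L.~Huang, J.~Li and X.~Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In \emph{Proc. STOC}, 2024.

\bibitem{KK} D.~Kalmanovich and A.~Kontorovich. The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511, 2026.

\bibitem{KMP} A.~Kupavskii, N.~H. Mustafa and J.~Pach. New lower bounds for $\eps$-nets. In \emph{Proc. SoCG}, 2016.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{L} H.~W. Lenstra, Jr. Codes from algebraic number fields. In \emph{Mathematics and Computer Science II}, CWI Monographs 4. North-Holland, 1986.

\bibitem{R} P.~Roquette. On class field towers. Chapter IX of J.~W.~S. Cassels and A.~Fr\"ohlich, editors, \emph{Algebraic Number Theory}. Academic Press, 1967.

\end{thebibliography}

\end{document}
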